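\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\subsection}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\X}{{\cal X}}
\newcommand{\M}{{\cal M}}
\newcommand{\G}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\bxi}{\bar\xi}

\begin{document}

\title{\sc Convergence Times and Loss Bounds for\\ Universal Prediction of Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a countable class of sources, the predictions of a Bayes mixture converge to the true conditional probabilities with probability 1. On the class of all stationary ergodic sources over a finite alphabet, no predictor converges in this sense (Bailey, Ryabko). We determine exactly how much convergence survives.
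Convergence with probability 1 along a set $T$ of times is attainable if and only if the number of elements of $T$ between $l$ and $2^l$ is bounded in $l$. In that case one averaged Bayes mixture has a total expected relative entropy on $T$ that is bounded independently of the source, and loss bounds follow.
Choosing the times from the data does not raise the attainable frequency. Order $\log^*n$ predictions among the first $n$ symbols can be guaranteed, and no larger order can. So the tower growth of Morvai's stopping times is unavoidable.
These statements are one case of a characterization for classes defined by decay of memory. For finite excess entropy, for instance, the exact order is $\log n$. For real-valued observations no infinite sequence of stopping times works.
\end{abstract}

\section{Introduction}

\subsection{Setup}
A sequence $x_1x_2\ldots$ is drawn from an unknown source $\mu$ in a known class. After seeing $x_1\ldots x_{t-1}$ we have to estimate the conditional distribution $\mu_t$ of $x_t$. For a countable class the Bayes mixture solves this problem. Its total expected relative entropy is at most $\ln w_\mu^{-1}$, where $w_\mu$ is the prior weight of $\mu$ \cite{Sol78}. Hutter \cite{Hut03} derives from this bound convergence with probability 1 (w.p.1), in difference and in ratio, and bounds for every bounded loss.

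The classical uncountable class is that of all stationary ergodic sources. Cover \cite{Cov75} asked whether some predictor converges w.p.1 on it. Bailey \cite{Bai76} and Ryabko \cite{Rya88} proved that none does, although convergence in probability and convergence of time averages are attainable \cite{Bai76,Alg92,MYA97}. Morvai \cite{Mor03} recovered convergence w.p.1 by predicting only at certain stopping times, which grow like a tower of exponentials. Denser schemes are known for subclasses (see the survey \cite{MW21}).

Thus predicting at all of the first $n$ steps is impossible, and predicting at about $\log^*n$ of them is possible. We close this gap. We also characterize the fixed sets of times on which the convergence and loss bounds of the countable case continue to hold.

\subsection{Contents}
Section \ref{secPre} defines the predictor, a scale of source classes $\M_\varphi$ whose largest member contains all stationary ergodic sources, and the width $W(T)$ of a set of times.
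Section \ref{secConv} bounds the total relative entropy on $T$ by a multiple of $W(T)$ and deduces convergence and loss bounds.
Section \ref{secLow} states the main result. Finite width is also necessary for convergence, the entropy bound is optimal up to a constant factor, and stopping times give no better frequency. The section ends with examples and a comparison with earlier work.
Section \ref{secProof} proves the lower bounds.
Section \ref{secReal} treats real-valued observations, and Section \ref{secConc} discusses the assumptions and open questions.

\section{Preliminaries}\label{secPre}

\subsection{Strings, sources and predictors}
Let $\X\supseteq\{0,1\}$ be an alphabet of finite size $A$. We write $x_{i:j}=x_i\ldots x_j$ and $x_{<t}=x_{1:t-1}$. The binary logarithm is $\log$ and the natural one is $\ln$. A source $\mu$ is a probability measure on $\X^\infty$, and $\mu_t(a):=\mu(a|x_{<t})$. A predictor $\rho$ assigns to each $x_{<t}$ a probability vector $\rho_t$ on $\X$. Unless stated otherwise, $\E$ and $\P$ refer to $\mu$.

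\subsection{Distance measures}
We use the square distance and the relative entropy,
\[
 s_t:=\sum_a(\mu_t(a)-\rho_t(a))^2,\qquad
 d_t:=\sum_a\mu_t(a)\ln\frac{\mu_t(a)}{\rho_t(a)} .
\]
For any two probability vectors they satisfy (see \cite[Sec.~2--3]{Hut03})
\begin{equation}\label{dist}
 s_t\le d_t,\qquad
 \sum_{a:\,\mu_t(a)>0}\mu_t(a)\Big(\sqrt{\rho_t(a)/\mu_t(a)}-1\Big)^2\le d_t .
\end{equation}

\subsection{Memory classes}
For stationary $\mu$ let $e_m:=\E[-\ln\mu(x_{m+1}|x_{1:m})]$. These conditional entropies decrease from $e_0\le\ln A$ to the entropy rate $e_\infty$. The difference $I_l:=e_{l-1}-e_l\ge0$ is the information about the next symbol that the symbol at lag $l$ adds to the more recent ones.

Throughout we fix a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(2l)\le\kappa\varphi(l)$ for some constant $\kappa$. Such a function grows at most polynomially. Put
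\[
 C(\mu):=\sum_{l\ge1}\varphi(l)I_l,\qquad
 \M_\varphi:=\{\mu\text{ stationary ergodic}:\ C(\mu)<\infty\}.
\]
For $\varphi\equiv1$ we have $C(\mu)\le\ln A$, so $\M_\varphi$ consists of {\em all} stationary ergodic sources. For $\varphi(l)=l$ we get $C(\mu)=\sum_{m\ge0}(e_m-e_\infty)$, the excess entropy, which is the mutual information between past and future \cite{CF03}. The letter $c$ denotes positive finite constants that depend only on $\varphi$ and $A$ and may change from line to line.

\subsection{Prediction times}
For $T\subseteq\{1,2,\ldots\}$ we define the counting function and the {\em width}
\[
 N(n):=|T\cap[1,n]|,\qquad
 W(T):=\sup_{l=1,2,\ldots}\frac{|T\cap[l,2^l]|}{\varphi(l)} .
\]
A predictor {\em converges along} $T$ if $s_t\to0$ as $t\to\infty$ in $T$. The set $T$ is either fixed or produced by a {\em selection rule}, which decides from $x_{<t}$ whether $t\in T$. Selection rules correspond to increasing sequences of stopping times.

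The largest attainable counting function will turn out to be
\[
 \Phi(n):=\varphi(\log n)+\varphi(\log\log n)+\varphi(\log\log\log n)+\cdots,
\]
where the sum stops when the argument falls below 1. Formally, $\Phi(n)=0$ for real $n<2$ and $\Phi(n)=\varphi(\log n)+\Phi(\log n)$ for $n\ge2$. The function $\Phi$ is nondecreasing, unbounded, and at most polylogarithmic. For $\varphi\equiv1$ it equals the iterated logarithm $\log^*n$ up to an additive 1.

\subsection{Mixture distributions}
Let $\xi^m$ be the Bayes mixture of the Markov chains of order $m$ under the uniform prior. It gives probability $1/A$ to each of the first $m$ symbols. Afterwards it follows Laplace's rule $(n_a+1)/(\sum_bn_b+A)$, where $n_a$ counts how often the current context of length $m$ has been followed by $a$. Define
\[
 \xi:=\sum_{m\ge0}2^{-m-1}\xi^m,\qquad
 \bxi_t(a):=\frac1t\sum_{l=0}^{t-1}\xi(a|x_{t-l:t-1}).
\]
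In the second formula each suffix of the past is handed to $\xi$ as if it were the beginning of the sequence. Mixing over all orders is due to Ryabko \cite{Rya88}. Averaging over suffixes is a known way of turning a code into a predictor \cite{GPM94,Deb22,HJW24}. The predictor $\bxi$ depends on neither $\varphi$ nor $T$.

\section{Convergence of $\bxi$ to $\mu$}\label{secConv}

The next theorem replaces the bound $\ln w_\mu^{-1}$ of the countable case. It does not need ergodicity.

\begin{theorem}[Convergence of $\bxi$ to $\mu$]\label{thUp}
Let $\mu$ be stationary, let $T$ be a fixed set of times, and let $d_t$ be the relative entropy between $\mu_t$ and $\bxi_t$. Then:
\begin{enumerate}
\item[i)] $\E[d_t]\le e_m-e_{t-1}+c\,t^{-1/3}$, where $m=\lfloor\frac12\log_At\rfloor$.
\item[ii)] $D_T:=\sum_{t\in T}\E[d_t]\le c\,W(T)\,(1+C(\mu))$.
\item[iii)] If $W(T)$ and $C(\mu)$ are finite, then w.p.1, as $t\to\infty$ in $T$,
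\[
 \bxi_t(a)-\mu_t(a)\to0\ \text{ for all }a,\qquad \bxi_t(x_t)/\mu_t(x_t)\to1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof}
$(i)$ Suppose that within $x_{1:t}$ a context is followed $n_a$ times by $a$, and let $n=\sum_an_a$. Laplace's rule gives these $n$ symbols the probability
\[
 \binom{n+A-1}{A-1}^{-1}\frac{\prod_an_a!}{n!}\ \ge\ (t+1)^{-A}\prod_ag_a^{n_a},
\]
where $g$ is any probability vector. In each of the $A^m$ contexts take for $g$ the conditional distribution of $\mu$ given that context. Together with $\xi\ge2^{-m-1}\xi^m$ this gives
\[
 \E[-\ln\xi(x_{1:t})]\le t\,e_m+(m+1)\ln(2A)+A^{m+1}\ln(t+1).
\]
By convexity of $-\ln$, stationarity and the chain rule,
\[
 \E[-\ln\bxi_t(x_t)]\le\frac1t\sum_{l=0}^{t-1}\E[-\ln\xi(x_{l+1}|x_{1:l})]=\frac1t\E[-\ln\xi(x_{1:t})].
\]
Subtracting $\E[-\ln\mu_t(x_t)]=e_{t-1}$ and using $A^m\le\sqrt t$ proves $(i)$.

$(ii)$ We have $e_m-e_{t-1}=\sum_{m<l<t}I_l$. If $l$ occurs in this sum, then $l\le t\le 2^{bl}$ with $b:=\lceil2\log A\rceil$. Hence
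\[
 D_T\le\sum_{l\ge1}I_l\,|T\cap[l,2^{bl}]|+c\sum_{t\in T}t^{-1/3}.
\]
Since $(i+1)l\le2^{il}$, the intervals $[il,2^{il}]$ with $1\le i\le b$ cover $[l,2^{bl}]$. Therefore $|T\cap[l,2^{bl}]|\le b\,W(T)\varphi(bl)\le c\,W(T)\varphi(l)$. Since $[2^{k-1},2^k]\subseteq[k,2^k]$, we also have
\[
 \sum_{t\in T}t^{-1/3}\le W(T)\sum_{k\ge1}2^{-(k-1)/3}\varphi(k)\le c\,W(T).
\]

$(iii)$ By $(ii)$ and (\ref{dist}), both $\sum_{t\in T}s_t$ and $\sum_{t\in T}\big(\sqrt{\bxi_t(x_t)/\mu_t(x_t)}-1\big)^2$ have finite expectation. So their terms tend to zero w.p.1. \qed

\vspace{1ex}
Part $(i)$ splits the risk into a memory term and a redundancy term, as in \cite{HJW24}. What we use is that the memory term involves only the lags between about $\log t$ and $t$. Shorter contexts have been learned by time $t$. Longer ones are not available to $\mu_t$ either. If the elements of $T$ are far enough apart, these ranges of lags hardly overlap and the sum telescopes.

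For example, take $\varphi\equiv1$ and the times $t_1=2$, $t_{k+1}=2^{t_k}$. Then $W(T)=2$, so $D_T\le c$ {\em uniformly over all stationary sources}. The expected number of $t\in T$ with $s_t>\varepsilon$ is at most $c/\varepsilon$.

\subsection{Loss bounds}
Suppose that at each $t\in T$ we take an action $y_t$ and suffer a loss $\ell_{x_ty_t}\in[0,1]$. Let $l_t^\rho$ be the $\mu_t$-expected loss of an action that minimizes the $\rho_t$-expected loss, assuming that minimizers exist. Put $L_n^\rho:=\sum_{t\in T,\,t\le n}\E[l_t^\rho]$.

\begin{corollary}[Loss bound]\label{coLoss}
If $\mu$ is stationary and $W(T)$ and $C(\mu)$ are finite, then for all $n$
\[
 0\le L_n^{\bxi}-L_n^\mu\le2D_T+2\sqrt{L_n^\mu D_T},
\]
and $l_t^{\bxi}-l_t^\mu\to0$ along $T$ w.p.1.
\end{corollary}

\subsection{Proof}
Hutter \cite[Th.~4$(iii)$]{Hut03} proves $0\le l_t^\rho-l_t^\mu\le2d_t+2\sqrt{l_t^\mu d_t}$. His proof applies to any two probability vectors $\mu_t$ and $\rho_t$. Take expectations, sum over $t\in T$ with $t\le n$, and apply the Cauchy--Schwarz inequality. The last claim holds because $d_t\to0$ along $T$ w.p.1. \qed

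\section{Lower Bounds}\label{secLow}

\subsection{Setup}
Sets of finite width are very sparse. We now show that no predictor can do with less. We say that $\rho$ {\em errs} at time $t$ if $|\rho_t(1)-\mu_t(1)|\ge\frac1{64}$.

\begin{theorem}[Lower bounds]\label{thLow}
Let $\rho$ be any predictor.
\begin{enumerate}
\item[i)] Let $T$ be fixed with $W(T)=\infty$. Then there is a $\mu\in\M_\varphi$ under which, w.p.1, $\rho$ errs at infinitely many $t\in T$.
\item[ii)] Let $T$ be produced by any selection rule, and let $g$ be a positive function with $\limsup_n g(n)/\Phi(n)=\infty$. Then there is a $\mu\in\M_\varphi$ under which, w.p.1, $\rho$ errs at infinitely many $t\in T$ or $\liminf_nN(n)/g(n)=0$.
\item[iii)] Let $T$ be fixed. If $\sum_{t\in T}\E[s_t]\le K(1+C(\mu))$ for all $\mu\in\M_\varphi$, then $W(T)\le cK$.
\end{enumerate}
The sources in $(i)$ and $(ii)$ can be taken binary, with $\frac1{10}\le\mu_t(1)\le\frac9{10}$ for all $t$.
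\end{theorem}

By $(iii)$ and $s_t\le d_t$, Theorem \ref{thUp}$(ii)$ is optimal up to a constant factor for every $T$. The first two parts lead to the following characterization.

\begin{corollary}[Attainable times and frequencies]\label{coMain}\mbox{}
\begin{enumerate}
\item[i)] For a fixed set $T$ the following are equivalent.
\begin{enumerate}
\item[a)] Some predictor converges along $T$ w.p.1 for every $\mu\in\M_\varphi$.
\item[b)] The predictor $\bxi$ has $D_T<\infty$ for every $\mu\in\M_\varphi$.
\item[c)] $|T\cap[l,2^l]|=O(\varphi(l))$.
\end{enumerate}
\item[ii)] For a positive function $g$ the following are equivalent.
\begin{enumerate}
\item[a)] There are a predictor and a selection rule such that, for every $\mu\in\M_\varphi$, w.p.1 the predictor converges along $T$ and $\liminf_nN(n)/g(n)>0$.
\item[b)] The same holds for $\bxi$ and some fixed set $T$.
\item[c)] $g(n)=O(\Phi(n))$.
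\end{enumerate}
\end{enumerate}
\end{corollary}

\subsection{Proof}
In both parts (b) implies (a), and (a) implies (c) by Theorem \ref{thLow}. In $(i)$, (c) implies (b) by Theorem \ref{thUp}. For $(ii)$ it remains to find a set with $W(T)<\infty$ and $\liminf_nN(n)/\Phi(n)>0$.

Put $t$ into $T$ if and only if $N(t-1)+1\le\Phi(t)$. Then $N(n)\le\Phi(n)=o(n)$. So for large $n$ some $t\in(n/2,n]$ is left out, which gives $N(n)\ge\Phi(n/2)-1$. For $n\ge4$,
\[
 \Phi(n)=\varphi(\log n)+\Phi(\log n)\le\kappa\,\varphi(\log(n/2))+\Phi(n/2)\le(\kappa+1)\Phi(n/2).
\]
Hence $N$ has the order of $\Phi$. For large $l$,
\[
 |T\cap[l,2^l]|=N(2^l)-N(l-1)\le\Phi(2^l)-\Phi(\log l)+1=\varphi(l)+\varphi(\log l)+1 .
\]
So the width is finite. \qed

\subsection{Example classes}
The table evaluates Corollary \ref{coMain} for three choices of $\varphi$. In the last two rows $\varepsilon>0$ is arbitrary.
\begin{center}
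\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
class & attainable times & unattainable times & best order of $N(n)$\\\hline
all stationary ergodic & $t_{k+1}=2^{t_k}$ & $t_k=2^{2^k}$ & $\log^*n$\\
finite excess entropy & $t_k=2^k$ & $t_k=\lceil2^{k^{1/(1+\varepsilon)}}\rceil$ & $\log n$\\
$\sum_ll^aI_l<\infty$, $a>0$ & $t_k=\lceil2^{k^{1/a}}\rceil$ & $t_k=\lceil2^{k^{1/(a+\varepsilon)}}\rceil$ & $(\log n)^a$
\end{tabular}
\end{center}

\subsection{The theorem of Bailey and Ryabko}
The impossibility result of \cite{Bai76,Rya88} (see also \cite{GMY98}) is the case of Corollary \ref{coMain}$(i)$ with $\varphi\equiv1$ and $T$ the set of all times. By the corollary, the impossibility persists when the $k$th prediction is made only at time $2^{2^k}$, or at any fixed number of iterated exponentials of $k$. The errors of a good predictor have density zero \cite{Bai76,Alg92}. Nevertheless, on some source they meet each such set infinitely often.

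\subsection{The schemes of Morvai and Weiss}
Morvai \cite{Mor03} waits until the whole string observed so far recurs, and then predicts. On sources of positive entropy this gives order $\log^*n$ predictions. Theorem \ref{thUp} attains that order at times fixed in advance, with an error bound that is uniform in $\mu$. Theorem \ref{thLow}$(ii)$ shows that no scheme guarantees a larger order.

Morvai and Weiss \cite{MW05a} reduce the growth of the stopping times to polynomial for sources whose conditional probabilities are almost surely continuous. By Theorem \ref{thLow}$(ii)$, no polynomial decay of $e_m-e_\infty$ can replace their continuity assumption. The closest earlier lower bound we know of is \cite{MW05b}. It states that a universally convergent scheme cannot predict at eventually all times on every Markov chain. That statement leaves room even for sets of times of density one.

\section{Lower Bound Proof}\label{secProof}

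\subsection{Main steps}
We draw the source at random. A small fraction of the contexts of each length $L$ is marked, and a mark changes the law of the next symbol. Between times of order $L$ and times exponential in $L$, the current context of length $L$ is fully visible but has typically not occurred before. Its mark then affects $\mu_t$, while neither the predictor nor the selection rule can know it. Hiding random labels on unseen inputs is an idea from \cite{Dev82,Rya88}. Here one family of labels has to defeat all the times in the window
\[
 J_L:=[4L,\,2^{L/8}].
\]
This window is empty for $L<64$, so every $t\in J_L$ is at least 256. In this section $\mu_t$ and $\rho_t$ stand for $\mu_t(1)$ and $\rho_t(1)$. The symbols $\P$ and $\E$ refer to the joint law of the random source and the sequence drawn from it.

\begin{lemma}[Random source]\label{lemSrc}
Let $\delta_L\ge0$ with $\sum_{L\ge1}\delta_L\le\frac14$. There is a random binary source $\mu$, almost surely stationary and ergodic with $\frac1{10}\le\mu_t\le\frac9{10}$, with the following properties for every predictor and selection rule.
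\begin{enumerate}
\item[a)] $\E[C(\mu)]\le c\,(1+\sum_L\delta_L\varphi(L))$.
\item[b)] Almost surely, if $\sum_L\delta_L|T\cap J_L|=\infty$, then $\rho$ errs at infinitely many $t\in T$.
\item[c)] If $\delta$ vanishes except at one $L$, and $t\in J_L$, then $\P[\rho\text{ errs at }t]\ge\delta_L/8-64e^{-(t-1)/8}$.
\end{enumerate}
\end{lemma}

We first deduce Theorem \ref{thLow}. For $l\ge512$ we have $2^{\lfloor l/4\rfloor/8}\ge32l$, and therefore
\begin{equation}\label{cover}
 [l,2^l]\subseteq J_{\lfloor l/4\rfloor}\cup J_{8l}.
\end{equation}
Let numbers $\alpha_l\ge0$, $l\ge512$, satisfy $\sum_l\alpha_l\varphi(l)\le\frac18$. Starting from $\delta=0$, add each $\alpha_l$ to both $\delta_{\lfloor l/4\rfloor}$ and $\delta_{8l}$. Then $\sum_L\delta_L\le\frac14$ and $\sum_L\delta_L\varphi(L)<\infty$. By (a), (b), (\ref{cover}) and Fubini's theorem, there is a single $\mu\in\M_\varphi$ under which, w.p.1,
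\begin{equation}\label{key}
 \sum_l\alpha_l\,|T\cap[l,2^l]|=\infty\quad\Longrightarrow\quad\rho\text{ errs at infinitely many }t\in T .
\end{equation}

$(i)$ Choose $512\le l_1<l_2<\cdots$ with $|T\cap[l_i,2^{l_i}]|\ge2^i\varphi(l_i)$. Put $\alpha_{l_i}=2^{-i-3}/\varphi(l_i)$, and $\alpha_l=0$ otherwise. Then the sum in (\ref{key}) diverges.

$(ii)$ For $n\ge2^{512}$ let $\Lambda(n)$ consist of those numbers $\lceil\log n\rceil,\lceil\log\log n\rceil,\ldots$ that are at least 512. If $l'$ follows $l$ in this list, then $2^{l'}\ge l$. So the intervals $[l,2^l]$ with $l\in\Lambda(n)$ cover $[2^{512},n]$. Moreover $\sum_{l\in\Lambda(n)}\varphi(l)\le\kappa\Phi(n)$.

Choose $2^{512}\le n_1<n_2<\cdots$ with $g(n_i)\ge2^i\Phi(n_i)$, and put
\[
 \alpha_l:=\sum_{i:\ l\in\Lambda(n_i)}\frac{2^{-i-3}}{\kappa\Phi(n_i)} .
\]
Then $\sum_l\alpha_l\varphi(l)\le\frac18$, and the sum in (\ref{key}) is at least
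\[
 \sum_i\frac{2^{-i-3}\,(N(n_i)-2^{512})}{\kappa\Phi(n_i)} .
\]
If $\rho$ errs only finitely often on $T$, this series converges by (\ref{key}). Then $N(n_i)/(2^i\Phi(n_i))\to0$, and so $N(n_i)/g(n_i)\to0$.

$(iii)$ Let $\delta$ vanish except for $\delta_L=1/(4\varphi(L))$. Since $\varphi$ grows at most polynomially, there is an $L_0$, depending only on $\varphi$, such that for $L\ge L_0$ the bound in (c) is at least $\delta_L/16$ on all of $J_L$. An error implies $s_t\ge64^{-2}$. Averaging the hypothesis over the source and using (a) gives $|T\cap J_L|\le cK\varphi(L)$ for $L\ge L_0$. By (\ref{cover}), $|T\cap[l,2^l]|\le cK\varphi(l)$ for all $l\ge l_0:=\max(512,4L_0)$.

The remaining intervals lie in $[1,t^*]$, where $t^*:=2^{l_0}$. Suppose $T$ contains some $t\le t^*$. Consider the i.i.d.\ sources with bias $\frac14$ and $\frac34$, for which $C(\mu)=0$. Both give the history $0^{t-1}$ probability at least $4^{-t^*}$, and after it $\rho_t$ is off by at least $\frac14$ for one of them. So $K\ge4^{-t^*}/16$, and the remaining intervals contain at most $t^*\le cK$ elements of $T$. \qed

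\vspace{1ex}
The rest of this section proves Lemma \ref{lemSrc}.

\subsection{The random source}
We use the following independent random variables.
\begin{itemize}
\item A {\em mark} $\sigma(w)\in\{\pm1\}$ for each nonempty binary word $w$, with $\P[\sigma(w)=-1]=\delta_L$ if $w$ has length $L$.
\item A {\em key} $U_j\in\{0,1\}$ for each $j\in\mathbb Z$, with $\P[U_j=1]=\frac14$.
\item A uniformly distributed {\em phase} $\theta\in\{0,1\}$.
\end{itemize}
Define
\[
 w_{j,L}:=U_{j-L}\ldots U_{j-1},\qquad S_j:=\prod_{L\ge1}\sigma(w_{j,L}).
\]
Since $\sum_L\delta_L<\infty$, almost surely each product has only finitely many factors $-1$. We call its factors the marks of block $j$. Given marks, keys and phase, draw two-bit blocks $B_j$ independently:
\[
 U_j=0:\quad B_j=\begin{cases}01&\text{w.p. }23/24,\\10&\text{w.p. }1/24,\end{cases}
 \qquad\quad
 U_j=1:\quad B_j=\begin{cases}00&\text{w.p. }(4+S_j)/8,\\11&\text{w.p. }(4-S_j)/8.\end{cases}
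\]
The key can be read off the block, because $U_j=1$ exactly if the two bits agree. Write $B_j$ into positions $2j-1-\theta$ and $2j-\theta$ of a two-sided sequence $x$. Position 1 always lies in block 1. The source $\mu$ is the conditional law of $x_1x_2\ldots$ given $\sigma$.

For almost every $\sigma$, the block process is a shift-equivariant function of an i.i.d.\ sequence, namely the keys together with the auxiliary randomness of the blocks. So it is stationary and ergodic. The process $x$ is a factor of the tower of height two over it, and hence is stationary and ergodic too.

Let $p_t$ be the probability of $x_t=1$ given $\sigma$, $\theta$ and the infinite past. If position $t$ lies in block $j$, then $p_t$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
position of $t$ in the block & $S_j=+1$ & $S_j=-1$\\\hline
first & $1/8$ & $3/16$\\
second, after 0 & $23/28$ & $23/26$\\
second, after 1 & $3/4$ & $5/6$
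\end{tabular}
\end{center}
We need three facts about this table. All entries lie in $[\frac1{10},\frac9{10}]$. They are at most $\frac14$ at first positions and at least $\frac34$ at second positions. The two entries of each row differ by at least $\frac1{16}$. By the tower property of conditional expectation,
\begin{equation}\label{mup}
 \mu_t=\E[p_t\,|\,\sigma,x_{<t}],
\end{equation}
so $\mu_t\in[\frac1{10},\frac9{10}]$ as claimed.

\subsection{Approximation from a finite past}
For $m\ge1$ we approximate $p_t$ by a function $q_{t,m}$ of $\sigma$ and $x_{t-m:t-1}$. Guess that $t$ is a second position if
\[
 \sum_{i=1}^m(-1)^i(x_{t-i}-\tfrac12)>0,
\]
and a first position otherwise. Given $\sigma$, $\theta$ and the earlier symbols, every term has conditional mean at least $\frac14$ if $t$ is a second position, and at most $-\frac14$ if it is a first one. Each term ranges over an interval of length 1. By the Azuma--Hoeffding inequality, the guess is wrong with probability at most $e^{-m/8}$.

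Parse $x_{t-m:t-1}$ according to the guess. It contains at least $\lfloor(m-1)/2\rfloor$ complete blocks before the current one. If the guess is right, these reveal $w_{j,L}$ for all $L<m/2$. Let $q_{t,m}$ be the table entry for the guessed position, with $S_j$ replaced by the product of the marks of the parsed words of length $L<m/2$. We have $q_{t,m}=p_t$ unless the guess is wrong or an omitted mark is $-1$. Hence
\begin{equation}\label{pq}
 \P[q_{t,m}\ne p_t]\le e^{-m/8}+\sum_{L\ge m/2}\delta_L .
\end{equation}

\subsection{Memory bound (a)}
Fix $\sigma$. The expected logarithmic loss of $q_{t,m}$ is at least $e_m$, since $q_{t,m}$ uses only $m$ symbols. That of $p_t$ is at most $e_\infty$, since $p_t$ conditions on the infinite past and on $\theta$. So $e_m-e_\infty$ is at most the expected relative entropy between Bernoulli$(p_t)$ and Bernoulli$(q_{t,m})$. This relative entropy is zero if $p_t=q_{t,m}$, and at most $\ln10<3$ otherwise. Averaging over $\sigma$ and using (\ref{pq}),
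\[
 \E[e_m-e_\infty]\le3e^{-m/8}+3\sum_{L\ge m/2}\delta_L .
\]
Rearranging a series of nonnegative terms gives
\[
 C(\mu)=\varphi(1)(e_0-e_\infty)+\sum_{m\ge1}(\varphi(m+1)-\varphi(m))(e_m-e_\infty).
\]
Therefore
\[
 \E[C(\mu)]\le\varphi(1)\ln2+3\sum_{m\ge1}\varphi(m+1)e^{-m/8}+3\sum_L\delta_L\varphi(2L+1).
\]
Since $\varphi(2L+1)\le\kappa^2\varphi(L)$, this proves (a). \qed

\subsection{Unseen marks}
Let $t\ge256$, and let $j=j(t)\le t$ be the block containing $t$. Put $k_t:=\lceil8\log t\rceil$, so that $k_t\le(t-1)/2$. Call a length $L$
\[
 \text{{\em short} if }L<k_t,\qquad
 \text{{\em medium} if }k_t\le L<\tfrac{t-1}2,\qquad
 \text{{\em long} if }L\ge\tfrac{t-1}2 .
\]
Let $\Delta_t$ be the sum of $\delta_L$ over the medium lengths, and $\varepsilon_t$ the sum over the long ones. Then $\varepsilon_t$ decreases to 0. If $t\in J_L$, then $L$ is medium. Hence
\begin{equation}\label{Delta}
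 \sum_{t\in T,\ t\ge256}\Delta_t\ \ge\ \sum_L\delta_L|T\cap J_L| .
\end{equation}
Write $q_t:=q_{t,t-1}$. It is a function of $\sigma$ and $x_{<t}$, and it uses the short and medium lengths.

Let $E_t$ be the event that the guess made by $q_t$ is right and that $w_{j,k_t}\ne w_{r,k_t}$ for all $1\le r<j$. For $r<j$ we have $\P[w_{j,k}=w_{r,k}\,|\,\theta]\le(3/4)^k$. Indeed, reveal the keys from left to right; each of the $k$ keys in $w_{j,k}$ must then match a key revealed earlier. Since $(3/4)^{k_t}\le t^{-3}$,
\begin{equation}\label{good}
 \P[E_t\text{ fails}]\le t^{-2}+e^{-(t-1)/8}.
\end{equation}
These probabilities are summable, and each is below $\frac12$.

Let $\G_t$ be the $\sigma$-field generated by
\begin{itemize}
\item the phase and all keys,
\item the blocks $B_1,\ldots,B_{j-1}$ and the symbol $x_{t-1}$,
\item all marks of blocks $1,\ldots,j-1$, and the short marks of block $j$.
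\end{itemize}
Let $\HH_t$ be generated by $\G_t$ and the medium marks of block $j$. The fields $\G_t$ increase with $t$. The string $x_{<t}$, the forecast $\rho_t$, and the events $\{t\in T\}$ and $E_t$ are $\G_t$-measurable. We claim that on $E_t$
\begin{equation}\label{cond}
 \P\big[\,|\rho_t-q_t|\ge\tfrac1{32}\ \big|\ \G_t\big]\ge\tfrac14\Delta_t
 \qquad\text{and}\qquad
 \P[\,p_t\ne q_t\,|\,\HH_t]\le2\varepsilon_t .
\end{equation}

To prove this, fix a phase and keys for which $w_{j,k_t}$ differs from all $w_{r,k_t}$ with $1\le r<j$. For $L\ge k_t$ the word $w_{j,L}$ ends in $w_{j,k_t}$, so it differs from all $w_{r,L}$ with $1\le r<j$. Thus the medium and long marks of block $j$ are not used by blocks $1,\ldots,j-1$. Given these blocks, their marks, and the short marks of block $j$, they are still independent with their prior laws.

The only further information in $\G_t$ is the first bit of $B_j$, in case $t$ is a second position. Given $U_j$, the likelihoods of this bit under $S_j=+1$ and $S_j=-1$ differ by a factor of at most $\frac53$. By Bayes' rule, observing it changes the probability of any event about these marks by a factor between $\frac35$ and $\frac53$. The same holds for events about the long marks when the medium marks are given.

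On $E_t$, the inequality $p_t\ne q_t$ requires a long mark equal to $-1$. This has prior probability at most $\varepsilon_t$, which proves the second part of (\ref{cond}).

For the first part, let $Y$ be the product of the medium marks. Under the prior, $Y=+1$ has probability at least $\frac34$, and $Y=-1$ has probability
\[
 \tfrac12\Big(1-\prod_{L\text{ medium}}(1-2\delta_L)\Big)\ge\tfrac12(1-e^{-2\Delta_t})\ge\tfrac12\Delta_t .
\]
So each value has probability at least $\Delta_t/4$ given $\G_t$. On $E_t$ the two values of $Y$ make $q_t$ equal to the two entries of one row of the table, and this row is determined by $\G_t$. At least one of the entries is at distance $\frac1{32}$ or more from $\rho_t$. This proves (\ref{cond}).

\subsection{Infinitely many errors (b)}
Define
\[
 F_t:=E_t\cap\{t\in T\}\cap\{|\rho_t-q_t|\ge\tfrac1{32}\}.
\]
Since $j(t+2)=j(t)+1$, we have $F_t\in\G_{t+2}$. L\'evy's conditional Borel--Cantelli lemma states that, almost surely, adapted events occur infinitely often exactly if their one-step conditional probabilities have infinite sum. We apply it to even and to odd $t$ separately.

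Suppose $\sum_L\delta_L|T\cap J_L|=\infty$. By (\ref{good}), almost surely $E_t$ holds for all large $t$. So (\ref{Delta}) and (\ref{cond}) give $\sum_t\P[F_t|\G_t]=\infty$, and almost surely infinitely many $F_t$ occur.

It remains to pass from $q_t$ to $\mu_t$. For $t_0\ge256$ let $\tau$ be the first $t\ge t_0$ with $t\in T$ and $|\rho_t-q_t|\ge\frac1{32}$, and $\tau=\infty$ if there is none. For $t_0\le r\le t$, on $E_r$ the value $q_r$ uses only marks that are included in $\HH_t$. So $\{\tau=t\}\cap E_{t_0}\cap\cdots\cap E_t$ belongs to $\HH_t$. These events are disjoint for different $t$, so (\ref{cond}) gives
\[
 \P[\tau<\infty,\ p_\tau\ne q_\tau]\le\beta(t_0):=2\varepsilon_{t_0}+\sum_{t\ge t_0}\P[E_t\text{ fails}] .
\]
Note that $\beta(t_0)\to0$ as $t_0\to\infty$. Both $q_t$ and the event $\{\tau=t\}$ are determined by $\sigma$ and $x_{<t}$. Hence (\ref{mup}) implies
\[
 \E[1_{\tau=t}\,|\mu_t-q_t|]\le\E[1_{\tau=t}\,|p_t-q_t|] .
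\]
Summing over $t$ and using Markov's inequality,
\begin{equation}\label{tau}
 \P[\tau<\infty,\ |\mu_\tau-q_\tau|>\tfrac1{64}]\le64\,\beta(t_0).
\end{equation}

Let $Z$ be the event that $\sum_L\delta_L|T\cap J_L|=\infty$ and that $\rho$ errs at no $t\in T$ with $t\ge t_1$. Take $t_0\ge\max(t_1,256)$. Almost surely on $Z$ we have $\tau<\infty$, $|\rho_\tau-q_\tau|\ge\frac1{32}$ and $|\rho_\tau-\mu_\tau|<\frac1{64}$. So (\ref{tau}) gives $\P[Z]\le64\beta(t_0)$. Letting $t_0\to\infty$ shows $\P[Z]=0$ for every $t_1$, which is (b). \qed

\subsection{Error at a single time (c)}
Here $\Delta_t=\delta_L$ and $\varepsilon_t=0$. By (\ref{good}) and (\ref{cond}), $\P[|\rho_t-q_t|\ge\frac1{32}]\ge\delta_L/8$. By (\ref{mup}), (\ref{pq}) and Markov's inequality, $\P[|\mu_t-q_t|>\frac1{64}]\le64e^{-(t-1)/8}$. If the first event occurs and the second does not, then $\rho$ errs. This completes the proof of Lemma \ref{lemSrc}, and with it that of Theorem \ref{thLow}. \qed

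\section{Continuous Alphabet}\label{secReal}

For real-valued observations, Morvai and Weiss \cite{MW04} estimate the conditional mean along stopping times. They obtain convergence w.p.1 under a continuity assumption. Without some assumption this is impossible, however sparse the times are. A single real number already contains contexts of every length.

\begin{theorem}[Real-valued observations]\label{thReal}
Let $\X=[0,1]$. Consider measurable forecasts $f_t=f_t(x_{<t})$ and a measurable selection rule for which $T$ is infinite w.p.1 under every stationary ergodic source. Then there is a stationary ergodic first-order Markov source under which, w.p.1,
\[
 |f_t-\E[x_t|x_{<t}]|\ge\tfrac14\quad\text{for infinitely many }t\in T .
\]
\end{theorem}

\subsection{Proof}
Let $U_t$ be i.i.d.\ uniform on $[0,1)$, and write $U|L$ for the first $L$ binary digits of $U$. We choose integers $L_1<L_2<\cdots$ below. For each $k\ge1$ and $w\in\{0,1\}^{L_k}$ let $\sigma_k(w)$ be an independent bit that equals 1 with probability $2^{-k}$. Put
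\[
 y_t:=\sum_{k\ge1}\sigma_k(U_{t-1}|L_k)\bmod2,\qquad x_t:=(U_t+y_t)/2 .
\]
The sum is almost surely finite. For almost every $\sigma$, the process $x$ is a factor of an i.i.d.\ sequence, so it is stationary and ergodic. It is Markov, because $x_{t-1}$ determines $U_{t-1}$ and hence $y_t$. For $t\ge2$ its conditional mean is $\frac14+\frac12y_t$.

We choose $L_k$ and times $1=n_0<n_1<\cdots$ inductively. Given $L_1,\ldots,L_{k-1}$, consider the modified process in which each term with index $i\ge k$ is replaced, at every time, by a fresh independent bit with mean $2^{-i}$. Given $\sigma_1,\ldots,\sigma_{k-1}$, this process is stationary and ergodic too, so $T$ is almost surely infinite. Choose $n_k$ such that in the modified process $|T\cap(n_{k-1},n_k]|\ge2^k$ with probability at least $1-2^{-k}$. Then choose $L_k$ larger than the previous lengths and at least $k+2\log n_k$.

Let $V_k$ be the event that the words $U_t|L_k$, $0\le t<n_k$, are distinct. It fails with probability at most $2^{-k}$. On $V_k$, the terms with index $i\ge k$ used up to time $n_k$ are distinct independent variables. So on $V_k$, given all $U_t$ and averaged over $\sigma$, the true and the modified process have the same law up to time $n_k$. By the Borel--Cantelli lemma, almost surely both $V_k$ and $|T\cap(n_{k-1},n_k]|\ge2^k$ hold in the true process for all large $k$.

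Let $t\in(n_{k-1},n_k]$, and condition on the whole sequence $U$ and on $y_1,\ldots,y_{t-1}$. On $V_k$ the bit $\sigma_k(U_{t-1}|L_k)$ still has mean $2^{-k}$ and is independent of the other terms of $y_t$. So each value of $y_t$ has conditional probability at least $2^{-k}$. For at least one of the two values, $|f_t-\frac14-\frac12y_t|\ge\frac14$.

Thus for every large $k$, the selected times in $(n_{k-1},n_k]$ contribute at least 1 to the sum of the conditional error probabilities. By L\'evy's lemma there are almost surely infinitely many errors on $T$. Fubini's theorem gives a fixed $\sigma$ with this property. \qed

\section{Conclusions}\label{secConc}

\subsection{Generalization}
The lower bounds allow arbitrary predictors, computable or not. They also hold for randomized predictors and selection rules, since an independent random seed can be added to every conditioning in the proofs. The random phase in Section \ref{secProof} serves only to reach a binary alphabet. If each block is read as one letter of a four-letter alphabet, the argument works without it, and the sources are factors of i.i.d.\ sequences.

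\subsection{Optimality properties}
The single predictor $\bxi$ is optimal for all $\varphi$ and $T$ at once. If any predictor converges along $T$ on $\M_\varphi$, then $\bxi$ does, and its error bound is the best possible up to a constant factor. We have not tried to optimize these constants. The optimality of $\Phi$ concerns rates $g$ that are prescribed for the whole class. On particular sources a selection rule may predict more often.

\subsection{Outlook}
The condition $\varphi(2l)\le\kappa\varphi(l)$ makes the base of the exponential in the window $[l,2^l]$ irrelevant. For exponentially decaying memory the base matters, and our bounds do not determine the attainable frequency. We also do not know whether Theorem \ref{thUp} holds for the mixture $\xi$ itself, without averaging over suffixes.

\subsection{Summary}
The convergence and loss bounds of Bayesian sequence prediction extend from countable classes to all stationary sources on every set of times with $\sup_l|T\cap[l,2^l]|<\infty$. On any other set, no predictor converges w.p.1 for all stationary ergodic sources. The largest number of predictions that can be guaranteed among the first $n$ steps has order $\log^*n$, with or without stopping times. For the class $\M_\varphi$ it has order $\varphi(\log n)+\varphi(\log\log n)+\cdots$.

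\begin{thebibliography}{99}\small
\bibitem{Alg92} P.~Algoet. Universal schemes for prediction, gambling and portfolio selection. {\em Annals of Probability} 20, 1992.
\bibitem{Bai76} D.~H. Bailey. {\em Sequential Schemes for Classifying and Predicting Ergodic Processes}. PhD thesis, Stanford University, 1976.
\bibitem{Cov75} T.~M. Cover. Open problems in information theory. {\em IEEE Joint Workshop on Information Theory}, 1975.
\bibitem{CF03} J.~P. Crutchfield and D.~P. Feldman. Regularities unseen, randomness observed: levels of entropy convergence. {\em Chaos} 13, 2003.
\bibitem{Deb22} {\L}.~D\c{e}bowski. Universal densities exist for every finite reference measure. arXiv:2209.11981, 2022.
\bibitem{Dev82} L.~Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. {\em IEEE Trans.\ Pattern Analysis and Machine Intelligence} 4, 1982.
\bibitem{GMY98} L.~Gy\"orfi, G.~Morvai and S.~Yakowitz. Limits to consistent on-line forecasting for ergodic time series. {\em IEEE Trans.\ Information Theory} 44, 1998.
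\bibitem{GPM94} L.~Gy\"orfi, I.~P\'ali and E.~C. van der Meulen. There is no universal source code for an infinite source alphabet. {\em IEEE Trans.\ Information Theory} 40, 1994.
\bibitem{HJW24} Y.~Han, T.~Jiang and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. {\em Conference on Learning Theory}, 2024.
\bibitem{Hut03} M.~Hutter. Convergence and loss bounds for Bayesian sequence prediction. {\em IEEE Trans.\ Information Theory} 49, 2003.
\bibitem{Mor03} G.~Morvai. Guessing the output of a stationary binary time series. In {\em Foundations of Statistical Inference}, Physica-Verlag, 2003.
\bibitem{MW04} G.~Morvai and B.~Weiss. Intermittent estimation of stationary time series. {\em Test} 13, 2004.
\bibitem{MW05a} G.~Morvai and B.~Weiss. Prediction for discrete time series. {\em Probability Theory and Related Fields} 132, 2005.
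\bibitem{MW05b} G.~Morvai and B.~Weiss. Limitations on intermittent forecasting. {\em Statistics \& Probability Letters} 72, 2005.
\bibitem{MW21} G.~Morvai and B.~Weiss. On universal algorithms for classifying and predicting stationary processes. {\em Probability Surveys} 18, 2021.
\bibitem{MYA97} G.~Morvai, S.~Yakowitz and P.~Algoet. Weakly convergent nonparametric forecasting of stationary time series. {\em IEEE Trans.\ Information Theory} 43, 1997.
\bibitem{Rya88} B.~Ya. Ryabko. Prediction of random sequences and universal coding. {\em Problems of Information Transmission} 24, 1988.
\bibitem{Sol78} R.~J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. {\em IEEE Trans.\ Information Theory} 24, 1978.
\end{thebibliography}

\end{document}
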